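# FUSION IN SENSOR NETWORKS: CONVERGENCE WITH NEARLY GAUSSIAN SOFT DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that observe overlapping sets of targets can fuse their soft decisions by belief propagation. For Gaussian soft decisions, Liu and Moura showed that the fused means converge to the true means when a certain matrix $T$ has spectral radius less than one. They left Gaussian mixtures and more general densities to future work. We prove that the same condition suffices for all soft decisions whose likelihoods lie within a small distance $\varepsilon$ of the Gaussian ones in an $L^p$ norm. No smoothness, unimodality, or weak coupling is required. For scalar targets with independent Gaussian priors and nearly Gaussian initial messages, synchronous belief propagation converges geometrically, and its limiting means are within $O(\varepsilon)$ of the true means. The constants depend on $p$ and on bounds for the degrees, the Gaussian parameters, and the decay of $T^k$, but not on the size of the network. If the log-likelihoods have Hessians uniformly close to the Gaussian ones, convergence holds for all data and all positive log-concave initial messages. The spectral condition and the order of the error are sharp.

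## 1. INTRODUCTION

In a sensor network, each sensor summarizes its measurements by a soft decision, the posterior density of the targets that it observes. Fusion asks for the marginal posterior of each target given all the measurements. Belief propagation approximates these marginals by local exchanges, but on a graph with cycles it need not converge. This paper gives a spectral condition for its convergence when the soft decisions are close to Gaussian.

In [1], Liu and Moura treat Gaussian soft decisions, building on [2, 3]. They show that the message variances always converge, and that the fused means converge to the true means if $\rho(T)<1$, where $T$ is the limiting update matrix of the message means. They close by proposing an extension to Gaussian mixtures and more general distributions. Later work provides the walk-summability condition [4], a necessary and sufficient spectral condition for vector-valued linear models [5], and conditions for asynchronous schedules [6]. All of these results require exactly Gaussian factors.

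The authors of [7, 8] allow non-Gaussian factors, with finite dynamic range or finite alphabets. In [9], the min-sum algorithm is shown to converge for convex objectives that are scaled diagonally dominant. These arguments add up the absolute strengths of the interactions. More recently, [10] uses cumulants to study how beliefs become Gaussian far from informative priors, for pairwise shift-invariant factors.

However, the condition $\rho(T)<1$ takes account of cancellations between signed interactions. It can hold when the matrix $|T|$ of absolute values is unstable, and a non-Gaussian perturbation of a message need not enjoy the same cancellations. We show that, to first order, it does not need them: apart from its linear component, it propagates with *squared* correlations, whose sums always decay. To our knowledge, this gives the first convergence theorem for non-Gaussian soft decisions under the condition of [1] itself. The result concerns a neighborhood of each stable Gaussian model, and an example shows that some such restriction is needed.

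Section 2 presents Theorem 1, which shows that $T$ is the only possible source of linear instability at the Gaussian fixed point. Section 3 presents our main result, Theorem 2, on the convergence of the messages and the accuracy of the means. It then treats arbitrary data under a Hessian condition, Gaussian mixtures, regular sensor models with many measurements, and sharpness. The tools that we borrow are credited where they are used.

## 2. CONVERGENCE OF VARIANCES AND SHAPE PERTURBATIONS

Consider $n$ sensors and $m$ scalar targets. Sensor $a$ observes the targets in $\partial a$, and target $i$ is observed by the $d_i$ sensors in $\partial i$. All degrees lie between $1$ and $D$, and the topology is otherwise arbitrary. As in [1], the prior is standard normal. We write $\gamma$ for the standard normal measure, or its density, in any dimension.

The soft decision of sensor $a$ is $\ell_a\gamma$, where the likelihood $\ell_a\ge0$ is a function of $x_{\partial a}$ with $\int\ell_a\,d\gamma=1$. The joint posterior is proportional to $\gamma\prod_a\ell_a$. Its mean $\bar x$ is the vector of *true means*.

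The message on the edge $e=(a,i)$ is a function $u_e(x_i)\ge0$ with $\int u_e\,d\gamma=1$; the density passed in [1] is $u_e\gamma$. For $e'=(a',j)$, write $e'\to e$ if $j\in\partial a\setminus i$ and $a'\in\partial j\setminus a$. Belief propagation is the iteration $u^{k+1}=\Phi(\ell,u^k)$, where

$$\Psi_e(\ell,u)(x_i)=\int\ell_a(x)\prod_{e'\to e}u_{e'}(x_j)\,\gamma(dx_{\partial a\setminus i}),\qquad \Phi_e=\frac{\Psi_e}{\int\Psi_e\,d\gamma}.\tag{1}$$

The belief at target $i$ is the density proportional to $\gamma\prod_{a\in\partial i}u^k_{(a,i)}$. Its mean $x_i^k$ is the *fused mean*.

Let $\Delta=\max_i d_i$ and fix $p$ with $\Delta<p<\infty$. For a function, $\|\cdot\|$ is the $L^p(\gamma)$ norm. For a family such as $u$ or $\ell$, it is the largest norm of a member. The Banach space of real edge-indexed families is $\mathcal X$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. At most $\Delta-1$ messages in (1) depend on any one $x_j$, so Hölder's inequality gives

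$$\|\Psi_e(\ell,u)\|\le\|\ell_a\|\prod_{e'\to e}\|u_{e'}\|.\tag{2}$$

We compare $\ell$ with normalized Gaussian likelihoods

$$g_a(x)\propto\exp\left(-\tfrac12x^{\mathsf T}A_ax+b_a\cdot x\right),\qquad 0\preceq A_a\preceq\kappa I,\quad\|b_a\|_\infty\le\kappa,\tag{3}$$

where $\kappa>0$. The soft decision $g_a\gamma$ has covariance $\Sigma_a=(I+A_a)^{-1}$.

The assumption in [1] is $\Sigma_a^{-1}\succ\operatorname{diag}(d_j-1)$, which implies $A_a\succeq0$ when all $d_j\ge2$. If $d_j=1$, the prior of $x_j$ cancels once the posterior and (1) are written in terms of $\ell_a\gamma$ and $u_e\gamma$. Such coordinates can be rescaled until $A_a\succeq0$. Thus (3) covers the models of [1].

Padding with zeros, put $J=I+\sum_aA_a$ and $\Gamma=J^{-1}$. The Gaussian posterior is $\mathcal N(\hat x,\Gamma)$, with $\hat x=\Gamma\sum_ab_a$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $D,p,\kappa$ and the other parameters named in the statement being proved.

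**Gaussian Messages** Let $G(P,h)$ denote the messages proportional to $\exp(-P_ex^2/2+h_ex)$, and let $Q_{a,j}=1+\sum_{a'\in\partial j\setminus a}P_{(a',j)}$. For $e=(a,i)$, define

$$F_e(P)=\min\Big\{x^{\mathsf T}A_ax+\sum_{j\in\partial a\setminus i}Q_{a,j}x_j^2:\ x_i=1\Big\},\tag{4}$$

and let $\beta_e\in\mathbb R^{\partial a}$ be the minimizer. Substituting $x=x_i\beta_e+y$, with $y_i=0$, in (1) shows that $\Phi(g,G(P,h))=G(F(P),h^+)$, where

$$h_e^+=\beta_e\cdot b_a+\sum_{e'\to e}\beta_{e,j}h_{e'}.\tag{5}$$

The map $F$ sends the box $0\le P_e\le\kappa$ into itself. Since $\partial F_e/\partial P_{e'}=\beta_{e,j}^2$ for $e'\to e$,

$$\sum_{e'\to e}\frac{\partial F_e}{\partial P_{e'}}\Big(P_{e'}+\frac1D\Big)\le\sum_{j\ne i}\beta_{e,j}^2Q_{a,j}\le F_e\le\theta\Big(F_e+\frac1D\Big),\qquad\theta=\frac{\kappa D}{1+\kappa D}.\tag{6}$$

Hence $F$ is a $\theta$-contraction of the box for the maximum norm in the coordinates $\log(P_e+1/D)$. This is a scalar variant of the argument in [5]. There is a unique fixed point $P^*$, and the iterates satisfy $\|P^k-P^*\|_\infty\le C\theta^k$.

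At $P=P^*$, set $T_{ee'}=\beta_{e,j}$ if $e'\to e$, and $T_{ee'}=0$ otherwise. The mean of $G(P,h)_e\gamma$ is $h_e/(1+P_e)$, so $T$ is diagonally similar to the mean update matrix of [1]. By (6), its entrywise square satisfies

$$\|(T\circ T)^k\|_\infty\le C\theta^k.\tag{7}$$

A Gaussian fixed point exists whatever the value of $\rho(T)$. Put

$$B_i=1+\sum_{a\in\partial i}P^*_{(a,i)},\qquad h^*_{(a,i)}=P^*_{(a,i)}\hat x_i+(b_a-A_a\hat x_{\partial a})_i,\qquad u^*=G(P^*,h^*).$$

Then $\sum_ah^*_{(a,i)}=B_i\hat x_i$, so the belief at $i$ is $\nu_i=\mathcal N(\hat x_i,1/B_i)$. The density

$$\nu_a\propto g_a\gamma\prod_{j\in\partial a}\ \prod_{a'\in\partial j\setminus a}u^*_{(a',j)}$$

has precision $A_a+\operatorname{diag}(Q_{a,j})$ and linear coefficient $(A_a+\operatorname{diag}(Q_{a,j}))\hat x_{\partial a}$. Its marginal at $i$ therefore has mean $\hat x_i$ and precision $F_e(P^*)+Q_{a,i}=B_i$. This marginal is $\nu_i$, which says that $\Phi(g,u^*)=u^*$.

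**General Perturbations** Let $L$ be the derivative of $\Phi(g,\cdot)$ at $u^*$, a bounded operator on $\mathcal X$ by (2). Write a perturbation $v\in\mathcal X$ as $v_e=u_e^*f_e$, and let $\Pi_ev_e=v_e-u_e^*\int v_e\,d\gamma$. For a real vector $z$ indexed by the edges, define

$$(\mathcal Ez)_e=z_e\,\Pi_e\big(u_e^*\,(x_i-\hat x_i)\big),\qquad(\mathcal Rv)_e=B_i\int(x_i-\hat x_i)f_e\,d\nu_i .$$

The operator $\mathcal E$ produces the perturbations that change only the message means, and $\mathcal R$ extracts this component. We have $\mathcal R\mathcal E=I$. We call the elements of $\ker\mathcal R$ *shape perturbations*.

**Theorem 1** *Under (3), $L\mathcal E=\mathcal ET$ and $\mathcal RL=T\mathcal R$. If $\|\hat x\|_\infty\le R$, then*

$$\|L^k-\mathcal ET^k\mathcal R\|\le C\theta^k\qquad(k\ge0),$$

*where $C$ depends only on $D,p,\kappa,R$. In particular, shape perturbations decay under $L$ with no condition on $T$, and $L$ and $T$ have the same spectrum outside the closed disk of radius $\theta$.*

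*Proof.* Let $\xi_i=\sqrt{B_i}(x_i-\hat x_i)$. We have $u_e^*\le Ce^{C|x_i|}$ and $\xi_i^2\le C(1+x_i^2)$. For a small constant $\eta\in(0,1/2]$, it follows that

$$\|u_e^*e^{\eta\xi_i^2}\|\le C,\qquad\int|f_e|e^{\eta\xi_i^2}d\nu_i\le C\int|v_e|e^{\eta\xi_i^2+C|x_i|}d\gamma\le C\|v_e\|.\tag{8}$$

In particular, $\mathcal E$ and $\mathcal R$ have norms at most $C$.

Differentiating (1) gives $L=\Pi L_0$, where

$$(L_0v)_e=u_e^*\sum_{e'\to e}\mathbb E_{\nu_a}[f_{e'}(x_j)\mid x_i].$$

This is the continuous form of a known linearization [11, 12]. The operator $L_0$ preserves the families whose $f_e$ are constant, and these families form the kernel of the projection $\Pi$. Hence $L^k=\Pi L_0^k$ for $k\ge1$. Under $\nu_a$, the regression coefficient of $x_j$ on $x_i$ is $\beta_{e,j}$, and that of $x_i$ on $x_j$ is $\beta_{e,j}B_j/B_i$. These two facts give $L\mathcal E=\mathcal ET$ and $\mathcal RL=T\mathcal R$.

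The correlation of $x_i$ and $x_j$ under $\nu_a$ is $T_{ee'}\sqrt{B_j/B_i}$. Conditional expectation between standard normal variables of correlation $r$ is integration against Mehler's kernel

$$M_r(\xi,\zeta)=\frac1{\sqrt{1-r^2}}\exp\frac{2r\xi\zeta-r^2(\xi^2+\zeta^2)}{2(1-r^2)},$$

and composing two such operators multiplies their correlations. Thus

$$(L_0^kv)_e=u_e^*\sum_w\int M_{r_w}(\xi_i,\xi_j)f_{e_0}(x_j)\,\nu_j(dx_j).\tag{9}$$

The sum runs over walks $w=(e_0\to\dots\to e_k=e)$, the target of $e_0$ is $j$, and $r_w$ is the product of the correlations along $w$. By (7), $\sum_wr_w^2\le C\theta^k$.

For complex $|r|\le\eta$ we have $|M_r|\le2e^{\eta(\xi^2+\zeta^2)}$. Cauchy's estimates then give

$$|M_r(\xi,\zeta)-1-r\xi\zeta|\le4(r/\eta)^2e^{\eta(\xi^2+\zeta^2)}\qquad(-\eta/2\le r\le\eta/2).$$

Once $k$ exceeds a constant, every $|r_w|$ is at most $\eta/2$, and we insert this expansion in (9) and apply $\Pi$. The constant term vanishes. The linear term gives $\mathcal ET^k\mathcal Rv$. By (8), the remainder has norm at most $C\|v\|\sum_wr_w^2\le C\theta^k\|v\|$. The smaller values of $k$ are absorbed in $C$.

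The last assertion follows because $\mathcal X=\operatorname{range}\mathcal E\oplus\ker\mathcal R$ and both summands are invariant under $L$. ∎

## 3. CONVERGENCE OF MESSAGES AND MEANS

Theorem 1 leaves only $T$ to be controlled. For a given network, $\rho(T)<1$ is equivalent to the existence of $K$ and $\lambda\in(0,1)$ such that

$$\|T^k\|_\infty\le K\lambda^k\qquad(k\ge0).\tag{10}$$

We use this form so that the constants can be independent of $n$ and $m$.

**Theorem 2** *Assume (3) and (10), and fix $s$ with $\max(\lambda,\theta)<s<1$. There are $\varepsilon_0>0$ and $C$, depending only on $D,p,\kappa,K,\lambda,s$, with the following property. Let $\ell$ be any normalized likelihoods with $\varepsilon=\|\ell-g\|\le\varepsilon_0$. Let the initial messages satisfy $\|u^0-G(P^0,h^0)\|\le\varepsilon_0$ for some $0\le P_e^0\le\kappa$ and $|h_e^0|\le\kappa$. Then*

*i. $\|u^k-u^\infty\|\le Cs^k$, where the fixed point $u^\infty$ does not depend on $u^0$, and the beliefs converge in total variation;*

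*ii. the fused means satisfy $|x_i^k-\bar x_i|\le C(\varepsilon+s^k)$ at every target.*

The usual initialization $u^0=1$ is allowed. Taking $\varepsilon=0$ and $\kappa$ large recovers the Gaussian theorem of [1]. (Under the assumption made there, one iteration from any Gaussian initialization gives $P\ge0$.) All sensors may be perturbed at once, so the joint posterior of a large network need not be close to the Gaussian one.

*Proof.* By (5) and (10), $h^*=(I-T)^{-1}(\beta_e\cdot b_a)_e$ has entries bounded by $C$, and hence $\|\hat x\|_\infty\le C$. The matrix $T$ does not depend on the $b_a$, and every vector of maximum norm at most $\kappa$ is an admissible sum $\sum_ab_a$. Therefore $\|\Gamma\|_\infty\le C$ as well.

*The Gaussian trajectory.* Let $G(P^k,h^k)$ be the iterates of $\Phi(g,\cdot)$ from $G(P^0,h^0)$, and let $z^k=h^k-h^*$. Since $\beta_e$ is Lipschitz in $P$,

$$\|z^{k+1}-Tz^k\|_\infty\le C\theta^k(1+\|z^k\|_\infty).$$

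With $y_k=s^{-k}\|z^k\|_\infty$, (10) gives $y_k\le C+C\sum_{t<k}\theta^ty_t$. Gronwall's inequality yields $y_k\le C$. So the $h^k$ are bounded, and $\|G(P^k,h^k)-u^*\|\le Cs^k$.

*Smoothness.* At $\ell=g$ and Gaussian messages with these bounded parameters, the denominators in (1) are at least $1/C$. Each $\Psi_e$ is a multilinear map of at most $1+D^2$ arguments, bounded by (2). Consequently $\Phi$ has first and second derivatives bounded by $C$ on a neighborhood of these points whose radius is a constant. The same holds for the density of each belief relative to $\gamma$, as an element of $L^{p/\Delta}(\gamma)$. Since $p/\Delta>1$, that norm controls both total variation and the mean.

*Contraction.* Let $s_1=\max(\lambda,\theta)$. Theorem 1 gives $\|L^k\|\le Cs_1^k$. The norm $|v|_*=\sup_ks_1^{-k}\|L^kv\|$ then satisfies

$$\|v\|\le|v|_*\le C\|v\|,\qquad |Lv|_*\le s_1|v|_*.$$

On the ball $\mathcal B=\{u:|u-u^*|_*\le\eta\}$, the derivative of $\Phi(\ell,\cdot)$ has norm at most $s_1+C(\eta+\varepsilon)$. Also, $|\Phi(\ell,u^*)-u^*|_*\le C\varepsilon$. Choosing first $\eta$ and then $\varepsilon_0$ small makes $\Phi(\ell,\cdot)$ an $s$-contraction of $\mathcal B$ into itself. Its fixed point satisfies $\|u^\infty-u^*\|\le C\varepsilon$.

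After a constant number $k_0$ of iterations, the Gaussian trajectory is within $\eta/2$ of $u^*$ in the norm $|\cdot|_*$. For small $\varepsilon_0$, the messages $u^k$ stay within $C^{k_0}\varepsilon_0$ of that trajectory until time $k_0$, so $u^{k_0}\in\mathcal B$. This proves (i). It also gives $|x_i^k-\hat x_i|\le C(\varepsilon+s^k)$, and (ii) follows from Lemma 1 below. ∎

**Lemma 1** *Assume (3) and $\|\Gamma\|_\infty\le R$. There are $\varepsilon_0>0$ and $C$, depending only on $D,p,\kappa,R$, such that $\|\ell-g\|\le\varepsilon\le\varepsilon_0$ implies $\|\bar x-\hat x\|_\infty\le C\varepsilon$.*

A direct comparison of the two posteriors would give a constant that grows with the network. We avoid this by a cluster expansion, using the tree formula of [13, 14] and the ratio argument for polymer systems that goes back to [15].

*Proof.* Put $\delta_a=\ell_a-g_a$ and

$$Z(\mu)=\mathbb E_{\mathcal N(\mu,\Gamma)}\prod_a(1+\delta_a/g_a).$$

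Then $\bar x-\hat x=\Gamma\,\nabla Z(\hat x)/Z(\hat x)$; estimate (11) below justifies the differentiation. It suffices to prove that $Z(\hat x)\ne0$ and that $|\partial_{\mu_o}Z(\hat x)|\le C\varepsilon|Z(\hat x)|$ for every target $o$. Note that $\|\hat x\|_\infty\le D\kappa R$.

*Step 1: an integral bound.* Call a nonempty set of sensors a *cluster* if it is connected through shared targets. A nonempty set $S$ of sensors splits uniquely into clusters $X_1,\dots,X_q$ with disjoint target sets $\partial X_l$. Let $V=\partial S$ be their union, so that $|V|\le D|S|$.

For a positive semidefinite $q\times q$ matrix $\sigma$ with unit diagonal, put $\Gamma^\sigma_{ij}=\sigma_{ll'}\Gamma_{ij}$ for $i\in\partial X_l$ and $j\in\partial X_{l'}$. Define

$$H_S(\mu,\sigma)=\mathbb E_{\mathcal N(\mu_V,\Gamma^\sigma)}\prod_{a\in S}\delta_a/g_a .$$

The matrix $J_S=I_V+\sum_{a\in S}A_a$ is block diagonal, and the restriction of $\Gamma$ to $V$ lies between $(1+\kappa D)^{-1}I$ and $J_S^{-1}$. Blockwise multiplication by $\sigma$ fixes block diagonal matrices and, by the Schur product theorem, preserves the semidefinite order. Hence

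$$(1+\kappa D)^{-1}I\preceq\Gamma^\sigma\preceq J_S^{-1}.$$

Now let $\mu$ be complex, with $\|\mu-\hat x\|_\infty\le1$. Divide the modulus of the density of $\mathcal N(\mu_V,\Gamma^\sigma)$ by $\gamma\prod_{a\in S}g_a$. The quadratic part of the exponent is nonpositive, so the ratio is at most $C^{|S|}e^{v\cdot x}$, where

$$v=(\Gamma^\sigma)^{-1}\operatorname{Re}\mu_V-\sum_{a\in S}b_a,\qquad|v|^2\le C|S|.$$

Finner's inequality [16] states that, for a product probability measure, $\int\prod_l|f_l|\le\prod_l\|f_l\|_{L^{p_l}}$, provided that for each coordinate the numbers $1/p_l$ of the functions depending on it sum to at most one. Apply it with exponent $p$ for each $\delta_a$ and exponent $p/(p-\Delta)$ for $e^{v\cdot x}$. This gives $|H_S|\le(C_1\varepsilon)^{|S|}$ for a constant $C_1$. The same argument gives locally uniform integrability for all complex $\mu$, so $H_S$ is entire in $\mu$. By Cauchy's estimates, for every multi-index $\alpha$,

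$$|\partial_\mu^\alpha H_S(\hat x,\sigma)|\le\alpha!\,(C_1\varepsilon)^{|S|}.\tag{11}$$

By (11) and multilinearity, $Z(\hat x)$ and $\nabla Z(\hat x)$ are continuous functions of the $\delta_a\in L^p(\gamma)$. The rest of the proof uses only $\|\delta_a\|\le\varepsilon$, so we may assume that the $\delta_a$ are smooth and compactly supported.

*Step 2: a sum over trees.* Let $w(S)$ be the joint cumulant, under $\mathcal N(\mu,\Gamma)$, of the $q$ variables $\prod_{a\in X_l}\delta_a/g_a$. It depends only on $\mu_V$. The Gaussian tree formula [13, 14] states that

$$w(S)=\sum_\tau\int_{[0,1]^\tau}\prod_{\{l,l'\}\in\tau}\Big(\sum_{i\in\partial X_l,\ j\in\partial X_{l'}}\Gamma_{ij}\,\partial_{\mu_i}\partial_{\mu_j}\Big)H_S(\mu,\sigma^{\tau,t})\,dt.\tag{12}$$

Here $\tau$ ranges over the trees on $\{1,\dots,q\}$. The matrix $\sigma^{\tau,t}$ has unit diagonal, its $(l,l')$ entry is the minimum of $t$ on the path from $l$ to $l'$, and it is positive semidefinite.

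We claim that, at $\mu=\hat x$ and for every target $o$,

$$\sum_{S:\ o\in\partial S}2^{|\partial S|}\max\{|w(S)|,\ |\partial_{\mu_o}w(S)|\}\le C_2\varepsilon.\tag{13}$$

Expanding (12) produces diagrams. A diagram is a family of clusters with disjoint target sets, joined into a tree by lines $\{i,j\}$ between their targets. Root it at the cluster whose targets include $o$, and let $n_i$ count the lines from target $i$ to child clusters. Target $i$ carries at most $n_i+1$ derivatives, including the extra derivative at $o$. By (11), the left side of (13) is at most the sum, over diagrams rooted at $o$, of the weights

$$\prod_{\text{clusters }X}(2^DC_1\varepsilon)^{|X|}\prod_{\text{lines}}|\Gamma_{ij}|\prod_i(n_i+1)!\,.$$

Let $W_k$ be the maximum over $o$ of this sum restricted to diagrams with at most $k$ generations, so $W_0=0$. The subdiagrams attached at a target $i$ are distinct and unordered. Together with their lines, $n_i$ of them contribute at most $(RW_k)^{n_i}/n_i!$. Therefore

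$$W_{k+1}\le\max_o\sum_{X:\ o\in\partial X}(2^DC_1\varepsilon)^{|X|}\Big(\sum_{t\ge0}(t+1)(RW_k)^t\Big)^{|\partial X|}.$$

The inner sum is at most $4$ if $RW_k\le1/2$. Each sensor shares targets with at most $D^2$ others. Traversing a spanning tree then shows that at most $D^{4t}$ clusters of $t$ sensors have $o$ among their targets.

Set $C_2=2\cdot8^DD^4C_1$, and take $\varepsilon_0$ so small that $C_2\varepsilon_0\le\min\{1,1/(2R)\}$. By induction,

$$W_{k+1}\le\sum_{t\ge1}(C_2\varepsilon/2)^t\le C_2\varepsilon .$$

This proves (13).

*Step 3: ratios.* For a set $\Lambda$ of targets, let $Z_\Lambda=\sum\prod_lw(S_l)$. The sum is over all families $\{S_l\}$ of nonempty sensor sets whose target sets are disjoint subsets of $\Lambda$, with the empty family contributing $1$. By the moment–cumulant formula, $Z_\Lambda=Z$ when $\Lambda$ is the set $[m]$ of all targets. For $o\in\Lambda$,

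$$Z_\Lambda=Z_{\Lambda\setminus o}+\sum_{S:\ o\in\partial S\subseteq\Lambda}w(S)Z_{\Lambda\setminus\partial S}.$$

At $\mu=\hat x$, induction on $|\Lambda|$ gives $|Z_\Lambda|\ge\frac12|Z_{\Lambda\setminus o}|$. Indeed, the induction hypothesis gives $|Z_{\Lambda\setminus\partial S}|\le2^{|\partial S|-1}|Z_{\Lambda\setminus o}|$, and then (13) bounds the sum by $\frac12|Z_{\Lambda\setminus o}|$. Hence $|Z|\ge2^{-m}$, and by (13) again,

$$|\partial_{\mu_o}Z|=\Big|\sum_{S:\ o\in\partial S}\partial_{\mu_o}w(S)\,Z_{[m]\setminus\partial S}\Big|\le C_2\varepsilon|Z|.\qquad∎$$

**Arbitrary Data** The radius in Theorem 2 depends on a bound for the data $b_a$ and for the initial messages. Both dependences disappear when closeness is measured by Hessians.

**Theorem 3** *Assume $0\preceq A_a\preceq\kappa I$ and (10). There are $\varepsilon_1>0$ and $C$, depending only on $D,\kappa,K,\lambda$, with the following property. Suppose that each $V_a=-\log\ell_a$ is twice continuously differentiable and that, for some $\varepsilon\le\varepsilon_1$,*

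$$A_a-\varepsilon I\preceq\nabla^2V_a(x)\preceq A_a+\varepsilon I\quad\text{for all }x.$$

*Then, from all positive log-concave initial messages $u_e^0$, the beliefs converge geometrically in total variation to the same limits. The fused means converge, and their limits are within $C\varepsilon$ of the true means.*

*Proof.* We may assume $\varepsilon>0$. Take $p=D+1$ and write $\psi_e=-\log u_e$. We show that the iteration eventually satisfies the hypotheses of Theorem 2.

*Centering.* For $D\varepsilon<1$, the posterior is strongly log-concave. Its mode $x^\circ$ satisfies $x_i^\circ+\sum_{a\in\partial i}\partial_iV_a(x^\circ)=0$. Replace $V_a(x)$ by $V_a(x^\circ+x)-\nabla V_a(x^\circ)\cdot x$, and $\psi_{(a,i)}(x_i)$ by $\psi_{(a,i)}(x_i^\circ+x_i)-\partial_iV_a(x^\circ)x_i$, and renormalize. The mode equation cancels the extra linear terms in (1). So the recursion is preserved, and the beliefs and the posterior are translated by $-x^\circ$.

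We may thus assume $\nabla V_a(0)=0$ and use the Gaussian model with $b_a=0$, for which $u^*=G(P^*,0)$. Now $|V_a(x)-V_a(0)-x^{\mathsf T}A_ax/2|\le\varepsilon|x|^2/2$. The inequality $|e^t-1|\le|t|e^{|t|}$ gives $\|\ell-g\|\le C\varepsilon$ for small $\varepsilon$.

*Curvatures.* Marginals of log-concave functions are log-concave by Prékopa's theorem, and integrals of log-convex functions are log-convex by Hölder's inequality. We use these facts as in [17], reading bounds on $\psi_e''$ in the sense of distributions. After one iteration they give $-\varepsilon\le\psi_e''\le\kappa+\varepsilon$.

Let $F^\pm$ be the map (4) with $A_a\pm\varepsilon I$ in place of $A_a$, and let $\beta^\pm_e$ be its minimizer. For small $\varepsilon$, both maps preserve the box $-\varepsilon\le P_e\le\kappa+\varepsilon$. Suppose that $P_e^-\le\psi_e''\le P_e^+$ on all edges, with $P^\pm$ in this box. The negative logarithm of the integrand in (1) is half the quadratic form defining $F^-_e(P^-)$ plus a convex function. It is also half the form defining $F^+_e(P^+)$ plus a concave function. Substituting $x=x_i\beta_e^\pm+y$ and using the two facts shows that the new $\psi_e''$ lies between $F_e^-(P^-)$ and $F_e^+(P^+)$.

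If $\tilde P$ is $P$ clipped to $[0,\kappa]$, then $F^\pm(P)=F(\tilde P)+O(\varepsilon)$. The contraction property of $F$ therefore gives $|\psi_e''-P_e^*|\le C\varepsilon$ at all sufficiently late iterations.

*Slopes.* At such an iteration, let $h_e=-\psi_e'(0)$. Fix $e=(a,i)$, set $x_i=0$, and let $y=x_{\partial a\setminus i}$. Write the integrand in (1), including $\gamma$, as $e^{-U(y)}$. Then

$$\nabla U(y)=\Omega y-v+O(\varepsilon|y|),\qquad v_j=\sum_{a'\in\partial j\setminus a}h_{(a',j)},$$

where $\Omega\succeq I$ is the restriction of $A_a+\operatorname{diag}(Q_{a,j})$ to $\partial a\setminus i$, evaluated at $P^*$.

Under the density proportional to $e^{-U}$, integration by parts gives $\mathbb E\nabla U=0$ and $\mathbb E[y\cdot\nabla U]=|\partial a|-1$. The second identity yields $\mathbb E|y|\le C(1+|v|)$. The first then yields $\mathbb Ey=\Omega^{-1}v+O(\varepsilon(1+|v|))$. The entries of $\beta_e$ off $i$ form the vector $-\Omega^{-1}(A_a)_{\partial a\setminus i,\,i}$, so the new value of $h_e$ is

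$$-\mathbb E\,\partial_iV_a(0,y)=(Th)_e+O\big(\varepsilon(1+\|h\|_\infty)\big).$$

In the norm $\sup_k\lambda^{-k}\|T^kh\|_\infty$, the matrix $T$ contracts by $\lambda$. Hence, for small $\varepsilon$, eventually $\|h\|_\infty\le C\varepsilon$.

At that point $|\psi_e(x)-\psi_e(0)-P_e^*x^2/2|\le C\varepsilon(|x|+x^2)$, so $\|u-u^*\|\le C\varepsilon$. Theorem 2 completes the proof. ∎

**Gaussian Mixtures** Under (10), the two theorems cover complementary kinds of mixtures.

First, let $\ell_a=(1-t)g_a+t\tilde\ell_a$, where $\tilde\ell_a$ is any normalized likelihood with $\|\tilde\ell_a\|\le M$. Theorem 2 applies when $t\le\varepsilon_0/(M+\|g\|)$. For example, $\tilde\ell_a\gamma$ may be any finite Gaussian mixture with component covariances at most $I$, and $\tilde\ell_a$ may be any bounded outlier likelihood.

Second, let the soft decision be a mixture of densities $\mathcal N(\mu,\Sigma_a)$ with a common covariance and arbitrary weights. Suppose that the vectors $\Sigma_a^{-1}\mu$ lie in a set of diameter $\omega$. Then $A_a-\nabla^2V_a(x)$ is the covariance of a distribution on that set, so its norm is at most $\omega^2/4$. Theorem 3 applies when $\omega^2\le4\varepsilon_1$, wherever the set is located.

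**Many Measurements** Theorem 2 also applies to sensors whose individual measurements are far from Gaussian. Fix a network. Let the prior be uniform on a compact box, with the true value $x^\circ$ in its interior, and use this prior in place of $\gamma$ in (1).

Each sensor takes $N$ independent, identically distributed measurements. Assume that the log-likelihood of one measurement is three times continuously differentiable in $x$. Assume that it and these derivatives are bounded on the box by a square-integrable function of the measurement. Assume finally that its expectation has a unique maximum at $x^\circ_{\partial a}$, with Hessian $-\mathcal I_a\prec0$.

Form $T$ from $A_a=c\,\mathcal I_a-\operatorname{diag}(1/d_j)$, with $c$ large enough that $A_a\succeq0$. The result does not depend on $c$, because $c$ cancels from (4) in the variables $(P_{(a,i)}+1/d_i)/c$.

**Corollary 1** *In this setting, suppose that $\rho(T)<1$. With probability tending to one as $N\to\infty$, belief propagation from constant messages converges. Its limiting means differ from the true posterior means by $O_P(1/N)$.*

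*Proof.* Put $x=x^\circ+\sqrt{c/N}\,z$. Let $f_a(z)$ be the likelihood ratio of $x$ against $x^\circ$ at sensor $a$, extended by zero outside the box. Let $b_a=\nabla\log f_a(0)$ and $\phi_a(z)=\exp(b_a\cdot z-cz^{\mathsf T}\mathcal I_az/2)$. Taylor's theorem and the central limit theorem give $b_a=O_P(1)$ and, on the box,

$$|\log f_a-\log\phi_a|\le O_P(N^{-1/2})(|z|^2+|z|^3).$$

By the uniform law of large numbers, two bounds hold with probability tending to one. For $x$ in a small fixed ball around $x^\circ$, $\log f_a\le b_a\cdot z-cz^{\mathsf T}\mathcal I_az/4$. Outside it, $\log f_a\le-\eta N$ for a fixed $\eta>0$. For a large fixed $c$, both $f_a$ and $\phi_a$ are therefore at most $O_P(1)e^{-|z|^2}$. Since $|z|$ is at least of order $\sqrt N$ outside the box, it follows that

$$|f_a-\phi_a|\le O_P(N^{-1/2})e^{-|z|^2/2}\quad\text{for all }z.$$

Multiply $f_a$ and $\phi_a$ by $\exp\sum_{j\in\partial a}z_j^2/(2d_j)$, and normalize, to obtain $\ell_a$ and $g_a$. Multiplying each message to target $i$ by $\exp(z_i^2/(2d_i))$ turns the recursion into (1). The last display gives $\|\ell-g\|=O_P(N^{-1/2})$. The messages after one iteration come from the marginals of the $f_a$, so they too are within $O_P(N^{-1/2})$ of Gaussian messages with $P\ge0$ and parameters bounded in probability. Theorem 2 gives convergence, with mean error $O_P(N^{-1/2})$ in $z$ and hence $O_P(1/N)$ in $x$. ∎

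**Sharpness** We end with four observations on the scope of Theorem 2.

*The spectral condition is necessary.* Suppose that (i) holds for $\ell=g$. Start from $G(P^*,0)$ and from $G(P^*,h^0)$, with $\|h^0\|_\infty\le\kappa$. After $k$ iterations the message means differ by $(T^kh^0)_e/(1+P_e^*)$. So (10) holds with $\lambda=s$ and with $K$ independent of the network size.

Nor does a small non-Gaussian perturbation remove an instability. If $\rho(T)>1$, Theorem 1 shows that $L$ has an isolated eigenvalue outside the unit circle. Its Riesz projection stays nonzero under small changes of the operator. Hence, for a fixed network and $\ell$ sufficiently close to $g$, every fixed point sufficiently close to $u^*$ is linearly unstable.

*The theorem goes beyond walk-summability.* Let two sensors observe the same four targets, with

$$A_1=A_2=20(I+H),\qquad H=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

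Since $(25I+20H)^{-1}=(25I-20H)/225$, we find $P_e^*=4$, $B_i=9$, and $T=-\frac45\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$. Thus $\rho(T)=4/5$, whereas $\rho(|T|)=4\sqrt2/5>1$. The matrix $J=41I+40H$ is not walk-summable, because $40\sqrt2>41$.

*The error of order $\varepsilon$ is attained.* In the same network, take $b_a=0$, $\ell_2=g_2$, and $\ell_1=g_1(1+tf(x_1))$, with $f=\sin$. The true mean of $x_1$ is $t\Gamma_{11}e^{-\Gamma_{11}/2}$, where $\Gamma_{11}=41/81$.

The derivative $v$ of $u^\infty$ at $t=0$ satisfies $\mathcal Rv=(I-T)^{-1}\mathcal R\,\partial_t\Phi$. The derivative of the limiting fused mean is $B_1^{-1}\sum_a(\mathcal Rv)_{(a,1)}$. By Gaussian regression, $\mathcal R\,\partial_t\Phi$ depends on $f$ only through the factor $B_1\int x_1f\,d\nu_1$. For $f(x_1)=x_1$, which is the tangent to a change of $b_1$, this factor is $1$ and the derivative is the exact value $\Gamma_{11}$. For $f=\sin$, the factor is $e^{-1/18}$. The limiting fused mean is therefore $t\Gamma_{11}e^{-1/18}+O(t^2)$, and its error has exact order $|t|$.

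*Stability of the mixture components is not enough.* Let three sensors observe the same two targets, each with soft decision

$$\tfrac12\mathcal N((1,-1),I)+\tfrac12\mathcal N((-1,1),I).$$

Every choice of components has $T=0$. Here $\ell_a\propto\cosh(x_1-x_2)$. Start from messages proportional to $e^{hx}$, with $h\ne0$. All later messages are proportional to $\cosh(x+y_k)$, where $y_1=-h$ and

$$e^{2y_{k+1}}=\frac{1+e^2\cosh(2y_k-2)}{1+e^2\cosh(2y_k+2)}.$$

The $y_k$ are nonzero and alternate in sign, so their only possible limit is $0$. The slope of the recursion there is $-2(e^4-1)/(e^4+3)<-1$. Hence the messages do not converge.

## 4. CONCLUSION

The condition $\rho(T)<1$ governs belief propagation on a full $L^p$ neighborhood of the Gaussian likelihoods. In that neighborhood, nearly Gaussian initial messages converge geometrically, and the error of the limiting means is at most proportional to the distance from the Gaussian model. With bounded degrees and parameters, and with uniform decay of $T^k$, these statements are uniform in the size of the network. A uniform Hessian condition extends convergence to all data and all positive log-concave initial messages.

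Our results concern scalar targets and exact synchronous updates, and we have not computed numerical values for the radii $\varepsilon_0$ and $\varepsilon_1$. Finding the largest radii, and treating mixtures with well-separated components of comparable weight, remain open.
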